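# Uniform Complexity Bounds for Conjugate Barrier Gradients of Nonsymmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several primal-dual interior point algorithms evaluate the gradient of the conjugate barrier at every iteration. Kapelevich, Andersen and Vielma reduced this oracle to scalar equations for seven nonsymmetric cones, but gave no iteration bounds. We show that $O(d\log\log(d/\varepsilon))$ operations give error $\varepsilon$ in the local norm, at every interior point of the dual cone and with an absolute constant. A matrix cone needs one spectral decomposition and one matrix product in addition. The bound holds for all seven cones and for further families, including the von Neumann entropy and trace-power cones. With an additional term that is doubly logarithmic in the data, it extends to all matrix monotone derivative cones. The earlier Newton iterations can need exponentially more steps. For the infinity norm cone, our dependence on $\varepsilon$ is optimal among computations that use arithmetic and square roots.

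## 1 Introduction

Interior point methods for a nonsymmetric cone usually start from an explicit barrier whose conjugate is known only through an optimization problem. The algorithms of Nesterov [10] and of Dahl and Andersen [4] need the gradient of this conjugate, which is called the *conjugate gradient*. Other algorithms avoid it, including that of Skajaa and Ye [15] and the recent one of Zhang, Fu and Dai [17]. The latter is motivated by the cost of the oracle for high-dimensional cones.

Kapelevich, Andersen and Vielma [6] treat seven cones: the logarithm, log-determinant, hypograph power, root-determinant, radial power, infinity norm and spectral norm cones. For each they give either a formula, possibly involving the Wright omega function, or a scalar equation on which Newton's method converges quadratically. Chen and Goulart [2] give procedures of this kind for barriers on the duals of the generalized power, power mean and relative entropy cones. Karimi and Tunçel [7] express the conjugate of the vector relative entropy barrier through a univariate special function. They also treat some non-conic epigraphs, including those of scalar powers and of the quantum entropy.

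Two questions remain. The first is the cost of the oracle. Quadratic convergence does not say when the fast phase begins, or how accurate the root must be near the boundary of the cone. We are not aware of a bound that is uniform over the dual cone. The second concerns the *matrix monotone derivative* (MMD) cones of Coey, Kapelevich and Vielma [3], of which [6] covers only the logarithmic case. For the other members, the outer scalar equation is itself defined through $d$ inner equations.

We answer both questions in Theorem 3.1. We obtain error $\varepsilon$ in $O(d\log\log(d/\varepsilon))$ operations, apart from the linear algebra for matrix cones. The constant does not depend on the point or on the exponents that define the cone. The bound covers the following cones.

- **The seven cones of [6],** with the same barriers.
- **Entropy and power-sum cones,** the epigraphs of the perspectives of $\sum_i w_i\log w_i$ and of the convex functions $\pm\sum_i w_i^\beta$, for $\beta\in[-1,2]\setminus\{0,1\}$.
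- **Von Neumann entropy and trace-power cones,** their matrix versions, for $\beta\in(0,2]\setminus\{1\}$.
- **Divergence cones** generated by the same functions. For relative entropy, the reduction to scalar equations is already in [7].

For an arbitrary MMD cone the bound gains one term, doubly logarithmic in the data. We also give a reduction that is valid for every cone, and a closed form for the quantum fidelity cone of [5].

For the power and infinity norm cones we use the equations of [6] in a new variable. Combining geometric bisection with Newton's method is an idea found in Ye [16]. Our contribution is to bracket each root within a ratio that depends only on $d$, and to bound the curvature and the propagated error uniformly. We also show that the inner equations cost only $O(d)$ operations per outer step.

Our second set of results consists of lower bounds. The iterations of [6] can require $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps for fixed $d$, and $\Omega(\log d)$ steps for fixed $\varepsilon$. For the infinity norm cone, $\Omega(\log\log(1/\varepsilon))$ operations are necessary when only arithmetic and square roots are available. All our bounds are for exact real arithmetic; we do not analyze rounding errors.

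## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, and $\mathbb S^d_{++}$ for the positive definite matrices of order $d$. Quotients of vectors are taken entrywise. Symbols introduced for one cone are local to its subsections.

An *operation* is an arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\log$. The constants in $O(\cdot)$ are absolute.

For $\alpha\in\mathbb R^d_{++}$ with $\sum_i\alpha_i=1$, let $\psi(w)=\prod_i w_i^{\alpha_i}$ and $\operatorname{Var}_\alpha(b)=\min_{c\in\mathbb R}\sum_i\alpha_i(b_i-c)^2$. Differentiating twice gives
$$-\nabla^2\psi(w)[z,z]=\psi(w)\operatorname{Var}_\alpha(z/w).\tag{1}$$

A function $G:(0,\infty)\to\mathbb R$ is *$L$-regular* if $\Gamma(s)=G(e^s)$ is $C^2$ with $\Gamma'>0$ and $|\Gamma''|\le L\Gamma'$. A sum of $L$-regular functions is $L$-regular. We always write $\mu=e^s$.

### 2.2 Cones and Barrier Functions

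Let $\mathcal K$ be a proper cone with dual $\mathcal K^*$. A barrier $f$ on $\operatorname{int}\mathcal K$ is a *$\nu$-logarithmically homogeneous self-concordant barrier* ($\nu$-LHSCB) if
$$f(\theta x)=f(x)-\nu\log\theta,\qquad |\nabla^3f(x)[z,z,z]|\le2\|z\|_x^3 .$$
Here $\|z\|_x^2=\langle z,H(x)z\rangle$, and $g$ and $H$ denote the gradient and Hessian of $f$.

We use the following standard facts [11, 12]. First, $\langle -g(x),x\rangle=\|x\|_x^2=\nu$. Second, if $\rho=\|x'-x\|_x<1$, then $x'\in\operatorname{int}\mathcal K$ and
$$(1-\rho)\|z\|_x\le\|z\|_{x'}\le(1-\rho)^{-1}\|z\|_x\quad\text{for all }z.\tag{2}$$
Third, $f^*(y)=\sup_x\{-\langle y,x\rangle-f(x)\}$ is a $\nu$-LHSCB for $\mathcal K^*$. For $y\in\operatorname{int}\mathcal K^*$, its gradient is $g^*(y)=-\hat x$ and its Hessian is $H^*(y)=H(\hat x)^{-1}$, where $\hat x\in\operatorname{int}\mathcal K$ is the unique solution of
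$$y+g(\hat x)=0.\tag{3}$$

For $\varepsilon\in(0,1/2]$, we call $x$ an *$\varepsilon$-solution* at $y$ if $\|x-\hat x\|_{\hat x}\le\varepsilon$. Such a point is interior, and
$$x-(1-\varepsilon)\hat x\in\mathcal K,\qquad(1+\varepsilon)\hat x-x\in\mathcal K.\tag{4}$$
It also supplies the other conjugate oracles. The number $-\langle y,x\rangle-f(x)$ is within $-\varepsilon-\log(1-\varepsilon)\le\varepsilon^2$ of $f^*(y)$. By (2), $H(x)^{-1}$ is within a factor $(1-\varepsilon)^{-2}$ of $H^*(y)$.

Suppose that a matrix barrier $F(x_0,W)$ is obtained from a vector barrier $f(x_0,w)$ by substituting the eigenvalues or singular values of $W$ for $w$. Given a dual point $(y_0,R)$, take the corresponding decomposition $R=U\operatorname{Diag}(r)V^\top$ and set
$$J(x_0,w)=(x_0,U\operatorname{Diag}(w)V^\top).\tag{5}$$
Then $F\circ J=f$, so $J$ preserves local norms. Moreover $\nabla F(Jx)=Jg(x)$ [8, 9]. Hence $J$ maps an $\varepsilon$-solution at $(y_0,r)$ to an $\varepsilon$-solution at $(y_0,R)$. This is the reduction used in [6] for exact solutions.

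## 3 Conjugate Gradients

The cones in our main theorem are defined in the subsections below. Proofs are collected in Section 5.

**Theorem 3.1.** *Let $y\in\operatorname{int}\mathcal K^*$, $\varepsilon\in(0,1/2]$ and $N=\log\log(8d/\varepsilon)$.*

1. *For the hypograph power, radial power and infinity norm cones, and for every perspective cone of power type, an $\varepsilon$-solution at $y$ can be computed in $O(dN)$ operations. The radial variable $u\in\mathbb R^{d_1}$ of the radial power cone costs a further $O(d_1)$.*
2. *For a perspective cone with arbitrary admissible functions $h_i$, given the numbers (6), it suffices to use $O(dN+d\log(2+\Lambda))$ operations and evaluations of $h_i,h_i',h_i''$. Here $\Lambda$ is the logarithmic quantity (7).*
3. *The bounds for the corresponding vector cones hold for the log-determinant, root-determinant, spectral norm and MMD cones, apart from one spectral decomposition and one matrix product.*

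The theorem follows from Propositions 3.4, 3.6, 3.8 and 3.10 together with (5).

### 3.1 Arbitrary Cones

We begin with the reason to expect a bound that does not depend on the point. Let $f$ be any $\nu$-LHSCB, fix $a\in\mathcal K^*\setminus\{0\}$, and let
$$\delta=\max\{\lambda:y-\lambda a\in\mathcal K^*\}>0.$$
For $\mu>0$, let $x(\mu)$ minimize $\langle y,x\rangle+f(x)$ subject to $\langle a,x\rangle=1/\mu$. Define $G(\mu)$ by the optimality condition $y+g(x(\mu))=(\delta-G(\mu))a$.

**Proposition 3.2.** *The function $G$ is $(1+2\sqrt\nu)$-regular. The root $\hat\mu$ of $G(\mu)=\delta$ lies in $[\delta/\nu,\delta]$, and $x(\hat\mu)=\hat x$. Moreover $\|dx/ds\|^2_{x(\mu)}\le\nu$. Given $\delta$, an $\varepsilon$-solution can be found from $O(\log(2\nu)+\log\log(8/\varepsilon))$ evaluations of $x(\mu)$, $G(\mu)$ and $G'(\mu)$.*

This is useful when fixing $\langle a,x\rangle$ makes the problem separate. For the cones in Sections 3.2–3.5 we find equations that are $2$-regular, which reduces the dependence on dimension to $\log\log d$.

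### 3.2 Perspective Cones and Matrix Monotone Derivative Cones

We call a $C^3$ function $h:(0,\infty)\to\mathbb R$ *admissible* if
$$h''(t)>0\quad\text{and}\quad-3h''(t)\le t\,h'''(t)\le0\qquad\text{for all }t>0.$$
It is of *power type* if $h''(t)=Ct^{a-1}$ with $C>0$ and $a\in[-2,1]$. Such a function is specified by $C$, $a$, $h(1)$ and $h'(1)$. Examples are $-\log t$, $t\log t$ and the powers listed in Section 1.

Let $h_1,\dots,h_d$ be admissible, and let $I_1,\dots,I_n$ partition $[d]$ into nonempty blocks. The *perspective cone* is
$$\mathcal K_{\rm per}=\operatorname{cl}\{(u,v,w)\in\mathbb R\times\mathbb R^n_{++}\times\mathbb R^d_{++}:u\ge\varphi(v,w)\},\qquad\varphi(v,w)=\sum_{j\in[n]}\sum_{i\in I_j}v_jh_i(w_i/v_j).$$
It is of power type if every $h_i$ is. We check in Section 5.2 that
$$f(u,v,w)=-\log(u-\varphi(v,w))-\sum_j\log v_j-\sum_i\log w_i$$
is a $(1+n+d)$-LHSCB. The case $n=d$ gives the divergence cones. The case $n=1$, $h_i=-\log$ gives the logarithm cone of [6], after reversing the sign of $u$.

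Let $y=(p,q,r)\in\operatorname{int}\mathcal K_{\rm per}^*$. Then $p>0$. Dividing an $\varepsilon$-solution at $y/p$ by $p$ gives one at $y$, so we assume $p=1$. Define
$$b_i=\inf\{t>0:h_i'(t)+r_i>0\},\qquad c_i=\inf_{t>0}\{h_i(t)+r_it\}.\tag{6}$$
Up to sign, these are the derivative and the value of the Fenchel conjugate of $h_i$ at $-r_i$. They are explicit for power type. Set
$$m_i(t)=t\,(h_i'(t)+r_i),\qquad\gamma_i(t)=t\,h_i'(t)-h_i(t)+c_i,\qquad\delta_j=q_j+\sum_{i\in I_j}c_i.$$

**Lemma 3.3.** *The numbers (6) are finite, and $\delta_j>0$. Each $m_i$ is an increasing bijection from $(b_i,\infty)$ to $(0,\infty)$. With $t_i$ denoting its inverse, the function*
$$G_j(\mu)=\mu+\sum_{i\in I_j}\gamma_i(t_i(\mu))$$
*is $2$-regular, and the root $\hat\mu_j$ of $G_j(\mu)=\delta_j$ lies in $[\delta_j/(1+|I_j|),\,\delta_j]$.*

**Proposition 3.4.** *The point $\hat x=-g^*(1,q,r)$ has components*
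$$\hat v_j=1/\hat\mu_j,\qquad\hat w_i=t_i(\hat\mu_j)/\hat\mu_j\quad(i\in I_j),\qquad\hat u=\varphi(\hat v,\hat w)+1.$$
*Given (6), an $\varepsilon$-solution can be computed with $O(dN+d\log(2+\Lambda))$ operations and evaluations of $h_i,h_i',h_i''$, where*
$$\Lambda=\max_j\max_{i\in I_j}\bigl|\log\bigl(m_i(b_i+1)/\delta_j\bigr)\bigr|.\tag{7}$$
*For power type, $O(dN)$ operations suffice.*

Now let $h$ be a nonaffine function whose derivative is matrix monotone on $(0,\infty)$. The *MMD cone*
$$\operatorname{cl}\{(u,v,W)\in\mathbb R\times\mathbb R_{++}\times\mathbb S^d_{++}:u\ge v\operatorname{tr}h(W/v)\}$$
has the $(2+d)$-LHSCB $f(u,v,\lambda(W))$, where $n=1$, $h_i=h$ and $\lambda(W)$ is the vector of eigenvalues [3, Section 6]. By Löwner's theorem, $h''(t)=C+\int_{[0,\infty)}(t+\xi)^{-2}\,d\pi(\xi)$ for some $C\ge0$ and a positive measure $\pi$. Thus $-2h''\le th'''\le0$, and $h$ is admissible. Proposition 3.4 and (5) therefore apply to every MMD cone.

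The log-determinant, von Neumann entropy and trace-power cones are of power type. For example, $h(t)=t\log t$ yields uniformly fast oracles for a $(2+d)$-LHSCB on the trace-exponential cone
$$\operatorname{cl}\{(p,q,R):p>0,\ q\ge p\operatorname{tr}\exp(-I-R/p)\}.$$

### 3.3 Hypograph Power Cone and Root-determinant Cone

The *hypograph power cone* $\{(u,w)\in\mathbb R\times\mathbb R^d_+:u\le\psi(w)\}$ has the $(1+d)$-LHSCB [11, Section 5.4.7]
$$f(u,w)=-\log(\psi(w)-u)-\sum_i\log w_i.$$
At an interior dual point $y=(p,r)$ we have $p<0$, $r>0$ and $\delta:=\log(\psi(r/\alpha)/|p|)>0$.

**Lemma 3.5.** *The function $G(\mu)=\sum_i\alpha_i\log(1+\mu/\alpha_i)$ is $1$-regular. The root $\hat\mu$ of $G(\mu)=\delta$ lies in $[(e^\delta-1)/d,\ e^\delta-1]$.*

**Proposition 3.6.** *Define $x(\mu)=(u,w)$ by*
$$w_i=\frac{\alpha_i+\mu}{\mu r_i},\qquad u=\psi(w)-\frac1{|p|}.$$
*Then $x(\hat\mu)=\hat x$, and an $\varepsilon$-solution can be computed in $O(dN)$ operations.*

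Taking $\alpha_i=1/d$ and applying (5) gives the root-determinant cone.

### 3.4 Radial Power Cone

The *radial power cone* $\{(u,w)\in\mathbb R^{d_1}\times\mathbb R^d_+:\|u\|\le\psi(w)\}$ has the $(1+d)$-LHSCB [14]
$$f(u,w)=-\log(\psi(w)^2-\|u\|^2)-\sum_i(1-\alpha_i)\log w_i.$$
Let $y=(p,r)$ be an interior dual point. If $p=0$, then (3) gives $\hat u=0$ and $\hat w_i=(1+\alpha_i)/r_i$. Otherwise, set
$$\delta=\log(\psi(r/\alpha)/\|p\|)>0,\qquad\Delta=e^{2\delta}-1,\qquad c_i=1+1/\alpha_i.$$

**Lemma 3.7.** *The function $G(\mu)=\sum_i\alpha_i\log(1+c_i\mu)-\frac12\log(1+2\mu)$ is $1$-regular. The root $\hat\mu$ of $G(\mu)=\delta$ lies in $[2\Delta/(d+1)^2,\ \Delta/2]$.*

**Proposition 3.8.** *Define $x(\mu)=(u,w)$ by*
$$w_i=\frac{\alpha_i(1+c_i\mu)}{\mu r_i},\qquad u=-\frac{\psi(w)}{\sqrt{1+2\mu}}\,\frac p{\|p\|}.$$
*Then $x(\hat\mu)=\hat x$, and an $\varepsilon$-solution can be computed in $O(d_1+dN)$ operations.*

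### 3.5 Infinity Norm Cone and Spectral Norm Cone

The *infinity norm cone* $\{(u,w)\in\mathbb R\times\mathbb R^d:u\ge\|w\|_\infty\}$ has the $(1+d)$-LHSCB used in [6],
$$f(u,w)=-\sum_i\log(u^2-w_i^2)+(d-1)\log u.$$
At an interior dual point $y=(p,r)$, set $\delta=p-\|r\|_1>0$ and $\rho_i=\sqrt{\mu^2+r_i^2}$.

**Lemma 3.9.** *The function $G(\mu)=\mu+\sum_i(\rho_i-|r_i|)$ is $2$-regular. The root $\hat\mu$ of $G(\mu)=\delta$ lies in $[\delta/(d+1),\delta]$.*

**Proposition 3.10.** *Define $x(\mu)=(u,w)$ by*
$$u=\frac1\mu,\qquad w_i=-\frac{r_i}{\mu(\mu+\rho_i)}.$$
*Then $x(\hat\mu)=\hat x$, and an $\varepsilon$-solution can be computed in $O(dN)$ operations without using $\exp$ or $\log$.*

Applying (5) to a singular value decomposition gives the spectral norm cone, where $d$ is the smaller side of the matrix.

### 3.6 Fidelity Cone

Our last cone involves two matrices that need not commute. Let $\Psi(V,W)=\operatorname{tr}(V^{1/2}WV^{1/2})^{1/2}$ for $V,W\in\mathbb S^d_{++}$. The closed hypograph of $\Psi$ has the $(1+2d)$-LHSCB [5, Theorem 1.2]
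$$-\log(\Psi(V,W)-u)-\log\det V-\log\det W.$$

**Proposition 3.11.** *At an interior dual point $(p,Q,R)$, let $T=Q^{-1/2}(Q^{1/2}RQ^{1/2})^{1/2}Q^{-1/2}$. Then $\hat x$ has components*
$$\hat V=\bigl(Q+\tfrac p2T^{-1}\bigr)^{-1},\qquad\hat W=\bigl(R+\tfrac p2T\bigr)^{-1},\qquad\hat u=\langle T,\hat W\rangle+1/p.$$

## 4 Lower Bounds

We first show that Theorem 3.1 cannot be obtained by a sharper analysis of the existing iterations. We then show that its dependence on $\varepsilon$ is optimal in an algebraic model. The proofs are in Section 6.

### 4.1 The Earlier Newton Iterations

For the hypograph power cone, [6] applies Newton's method to $\sum_i\alpha_i\log(z-p\alpha_i)-\log\psi(r)$, starting at $z=0$. It then sets $w_i=(1-p\alpha_i/z)/r_i$.

For the infinity norm cone, after a change of sign, it applies Newton's method to $1-pu+\sum_i\sqrt{1+r_i^2u^2}$, starting at $u=\min\{1/\delta,(d+1)/p\}$.

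**Proposition 4.1.** *Suppose that $k$ steps of these methods produce an $\varepsilon$-solution.*

1. *For the hypograph power cone with any $\alpha$, at $p=-\varepsilon/(1+\varepsilon)$ and $r=\alpha$,*
$$k\ge\frac{\log(1/(3d\varepsilon))}{\log(1+\log(1+1/\varepsilon))}.$$
2. *For the infinity norm cone, at $p=d+1$ and $r=(1,\dots,1)$, we have $k\ge\frac12\log_3(d/12)$.*

### 4.2 Algebraic Computations

An *algebraic computation* starts from $0$, $1$ and the entries of $y$. It uses arithmetic operations, square roots and comparisons, and its instructions may depend on $d$ and $\varepsilon$. The procedure of Proposition 3.10 is of this kind.

**Proposition 4.2.** *For the infinity norm cone with $d=3$, every algebraic computation of an $\varepsilon$-solution at $y=(5,2,1,0)$ uses at least $\frac12\log_2\log(1/\varepsilon)-O(1)$ operations.*

The complexity in this setting is therefore $\Theta(\log\log(1/\varepsilon))$. We do not claim that the product $dN$ is optimal jointly in $d$ and $\varepsilon$.

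## 5 Proofs of Conjugate Gradients

The first lemma is a bisection–Newton scheme in the spirit of [16]. It allows inexact evaluations, which we need for the perspective cones.

**Lemma 5.1.** *Let $G$ be $L$-regular with $L\ge1$. Suppose $\Gamma(\hat s)=\delta$ and $|s_0-\hat s|\le E_0$, where $E_0>0$. Define*
$$E_{k+1}=\begin{cases}5E_k/8&\text{if }LE_k>1/8,\\4LE_k^2&\text{otherwise,}\end{cases}\qquad\eta_k=E_{k+1}/4.$$
*At step $k$, take any $A_k$ and $B_k>0$ with*
$$\Gamma(s_k-\eta_k)\le A_k\le\Gamma(s_k+\eta_k),\qquad|\log(B_k/\Gamma'(s_k))|\le L\eta_k,\tag{8}$$
*and set*
$$s_{k+1}=\begin{cases}s_k-3E_k/8&\text{if }LE_k>1/8\text{ and }A_k\ge\delta,\\s_k+3E_k/8&\text{if }LE_k>1/8\text{ and }A_k<\delta,\\s_k-(A_k-\delta)/B_k&\text{otherwise.}\end{cases}$$
*Then $|s_k-\hat s|\le E_k$ for all $k$. For $0<\tau\le1/2$, we have $E_k\le\tau$ after $O(\log(2+LE_0)+\log\log(8/\tau))$ steps.*

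*Proof.* We use induction and drop the index $k$. Suppose first that $LE>1/8$. If $A\ge\delta$, then $\hat s\le s+\eta$, so $\hat s\in[s-E,s+E/4]$. This interval has midpoint $s-3E/8$ and radius $5E/8$. The case $A<\delta$ is symmetric.

Now suppose $LE\le1/8$, so that $\eta=LE^2\le E/8$. By (8), $A=\Gamma(\tilde s)$ with $|\tilde s-s|\le\eta$. The mean value theorem gives
$$(A-\delta)/B=\rho\,(\tilde s-\hat s),\qquad\rho=\Gamma'(\xi)/B,\qquad|\xi-s|\le E.$$
Since $\log\Gamma'$ is $L$-Lipschitz, $|\log\rho|\le L(E+\eta)\le\frac98LE\le\frac9{64}$. Hence $|1-\rho|\le2LE$, and
$$|s_{k+1}-\hat s|\le|s-\tilde s|+|1-\rho|\,|\tilde s-\hat s|\le LE^2+2LE\cdot\tfrac98E\le4LE^2.$$

The first phase lasts $O(\log(2+LE_0))$ steps. Afterwards, the number $4LE_k\le1/2$ is squared at each step. ∎

The second lemma is a standard consequence of self-concordance.

**Lemma 5.2.** *If a $C^1$ curve in $\operatorname{int}\mathcal K$ from $\hat x$ to $x$ has length $l=\int\|x'(\theta)\|_{x(\theta)}\,d\theta<1/2$, then $\|x-\hat x\|_{\hat x}\le2l$.*

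*Proof.* Let $\rho(\theta)=\|x(\theta)-\hat x\|_{\hat x}$. While $\rho<1$, (2) gives $(1-\rho)\rho'\le\|x'\|_{x(\theta)}$ almost everywhere. Integrating gives $\rho-\rho^2/2\le l<1/2$. Thus $\rho$ never reaches $1$, and $\rho\le2l$. ∎

From now on, $\tau=\varepsilon/(7\sqrt d)$. Since $2\sqrt{12}<7$, a curve from $\hat x$ of length at most $\sqrt{12d}\,\tau$ ends at an $\varepsilon$-solution. In particular, $|s-\hat s|\le\tau$ makes $x(\mu)$ an $\varepsilon$-solution whenever
$$\|dx/ds\|^2_{x(\mu)}\le12d\qquad\text{for }|s-\hat s|\le1.\tag{9}$$

### 5.1 Arbitrary Cones

*Proof of Proposition 3.2.* Write $x=x(\mu)$, $v=1/\mu$ and $\theta=\langle a,H(x)^{-1}a\rangle^{1/2}$. The unit ball of $\|\cdot\|_x$ around $x$ lies in $\mathcal K$, so $\theta\le\langle a,x\rangle=v$. The Cauchy–Schwarz inequality gives $v\le\sqrt\nu\,\theta$.

The point $y_0=y-\delta a$ is on the boundary of $\mathcal K^*$, and $-g(x)=y_0+G(\mu)a$ is in the interior. The maximality of $\delta$ gives $G(\mu)>0$. Pairing with $x$ gives $\nu\ge G(\mu)v$. The open unit ball of the local norm of $f^*$ around $-g(x)$ does not contain $y_0$, so $G(\mu)\theta\ge1$. Therefore
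$$\mu\le G(\mu)\le\nu\mu.$$
This proves the bracket. At the root, $x$ satisfies (3).

Let $\lambda=\delta-G$, and let dots denote derivatives in $v$. They exist by the implicit function theorem. From $H\dot x=\dot\lambda a$ and $\langle a,\dot x\rangle=1$ we obtain
$$\dot\lambda=\|\dot x\|_x^2=\theta^{-2}.$$
Differentiate $H\dot x=\dot\lambda a$ and pair with $\dot x$. Since $\langle H\dot x,\ddot x\rangle=\dot\lambda\langle a,\ddot x\rangle=0$, we get $\ddot\lambda=\nabla^3f(x)[\dot x,\dot x,\dot x]$. Hence $|\ddot\lambda|\le2\dot\lambda/\theta$. As $v=e^{-s}$,
$$\Gamma'=v\dot\lambda>0,\qquad|\Gamma''|=|v\dot\lambda+v^2\ddot\lambda|\le(1+2\sqrt\nu)\Gamma',\qquad\|dx/ds\|_x=v/\theta\le\sqrt\nu.$$
Apply Lemma 5.1 with $s_0=\log\delta$ and $E_0=\log(2\nu)$, and use (9) with $\nu$ in place of $d$. ∎

### 5.2 Perspective Cones

We first check that $f$ is an LHSCB. The cone is pointed, because $v,w\ge0$ on it and $\varphi$ has a linear minorant. By the compatibility theorem of Nesterov and Nemirovskii [12], [11, Theorem 5.4.4], $f$ is a self-concordant barrier provided that
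$$|\nabla^3\varphi[z,z,z]|\le3\nabla^2\varphi[z,z]\qquad\text{whenever }(v,w)\pm z\ge0.$$
Consider one term $vh(w/v)$ in the direction $(\xi_1v,\xi_2w)$, with $|\xi_1|,|\xi_2|\le1$. Put $t=w/v$ and $\kappa=th'''(t)/h''(t)\in[-3,0]$. The second derivative is
$$v\,t^2h''(t)\,(\xi_2-\xi_1)^2.\tag{10}$$
The third derivative is (10) multiplied by $\kappa\xi_2-(\kappa+3)\xi_1$, a factor of modulus at most $3$. Logarithmic homogeneity is immediate.

*Proof of Lemma 3.3.* For all $(q',r')$ near $(q,r)$ we have $(1,q',r')\in\mathcal K_{\rm per}^*$. Testing against points supported on block $j$ gives
$$q_j'+\sum_{i\in I_j}\bigl(h_i(\xi_i)+r_i'\xi_i\bigr)\ge0\qquad\text{for all }\xi>0.$$
So each $c_i$ is finite. Choosing $q_j'<q_j$ shows $\delta_j>0$. Choosing $r_i'<r_i$ shows that $h_i(t)+r_it\to\infty$ as $t\to\infty$, so $b_i$ is finite.

Fix $i$ and drop the index. Let $\bar h(t)=h(t)+rt-c$. On $(b,\infty)$ the derivative $\bar h'$ is positive and increasing, and $\bar h(t)\to0$ as $t\downarrow b$. Hence $0\le\bar h(t)\le(t-b)\bar h'(t)\le m(t)$. Since $\gamma=m-\bar h$,
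$$0\le\gamma(t)\le m(t).\tag{11}$$

Put $t=b+e^z$ and $\ell(z)=\log m(t)$. We claim that
$$4/5\le\ell'\le2,\qquad|\ell''|\le3.\tag{12}$$
We have
$$\ell'=\frac{t-b}t+\frac{(t-b)h''(t)}{\bar h'(t)}.$$
Since $h''$ is nonincreasing, $\bar h'(t)\ge(t-b)h''(t)$, which gives $\ell'\le2$. If $b=0$, then $\ell'\ge1$. If $b>0$, let $\xi=b/t$. Then $\bar h'(b)=0$, and $t^3h''(t)$ is nondecreasing, so
$$\bar h'(t)\le t^3h''(t)\int_b^t\theta^{-3}\,d\theta=t\,h''(t)\,\frac{1-\xi^2}{2\xi^2}.$$
It follows that
$$\ell'\ge1-\xi+\frac{2\xi^2}{1+\xi}=\frac{1+\xi^2}{1+\xi}\ge\frac45,$$
where the last step uses $5\xi^2-4\xi+1>0$.

Let $\sigma=th''(t)/\bar h'(t)>0$. Then $m'=(1+\sigma)\bar h'$ and $m''=(2+\kappa)h''$. Thus
$$\ell''=\ell'+\Bigl(\frac{mm''}{(m')^2}-1\Bigr)(\ell')^2,\qquad\frac{mm''}{(m')^2}=\frac{(2+\kappa)\sigma}{(1+\sigma)^2}\in\bigl[-\tfrac14,\tfrac12\bigr].$$
With $\ell'\in[4/5,2]$ this gives $-3\le\ell''\le1/2$, which proves (12). In particular, $\ell$ is an increasing bijection of $\mathbb R$, so the assertion about $m$ holds.

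Now let $t=t_i(e^s)$ and $\Gamma_i(s)=\gamma(t)$. Using $\gamma'=th''$ and $d\log\sigma/d\log t=1+\kappa-\sigma$, we find
$$\frac{d\log t}{ds}=\frac1{1+\sigma},\qquad\Gamma_i'=\frac{m(t)\,\sigma}{1+\sigma},\qquad\frac{\Gamma_i''}{\Gamma_i'}=1+\frac{1+\kappa-\sigma}{(1+\sigma)^2}\in[-1,2].\tag{13}$$
So every summand of $G_j$ is $2$-regular. By (11), $\mu\le G_j(\mu)\le(1+|I_j|)\mu$, which gives the bracket. ∎

*Proof of Proposition 3.4.* The $u$-component of (3) says $u-\varphi=1$. With $\mu=1/v_j$ and $\xi_i=w_i/v_j$, the other components for block $j$ are
$$m_i(\xi_i)=\mu\quad(i\in I_j),\qquad q_j+\sum_{i\in I_j}\bigl(h_i(\xi_i)-\xi_ih_i'(\xi_i)\bigr)=\mu.$$
These say $\xi_i=t_i(\mu)$ and $G_j(\mu)=\delta_j$, which proves the formula for $\hat x$. The algorithm treats each block separately.

*Inner refinement.* Given a target $s$, call $\varrho=\ell(z)-s$ the *residual* of $z$. Set
$$z_1=z-2\varrho/3,\qquad z_2=z_1-(\ell(z_1)-s)/\ell'(z_1).$$
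By (12) and the mean value theorem, the residual of $z_1$ has modulus at most $|\varrho|/2$. By (12) and Taylor's theorem, that of $z_2$ has modulus at most $\frac32(\frac54)^2(\varrho/2)^2\le\varrho^2$.

A *refinement* returns the better of these two points. It costs $O(1)$ and improves a residual bound $E$ to $\chi(E)=\min\{E/2,E^2\}$.

*Outer iteration.* Apply Lemma 5.1 to $G_j$ with $L=2$, $s_0=\log\delta_j$ and $E_0=\log(1+|I_j|)$. Note that
$$\chi(E_k)\le E_{k+1}\le5E_k/8.$$
At step $k$ we hold numbers $z_i$ such that $s_{k,i}:=\ell_i(z_i)$ is within $\eta_k$ of $s_k$. We take
$$A_k=e^{s_k}+\sum_{i\in I_j}\Gamma_i(s_{k,i}),\qquad B_k=e^{s_k}+\sum_{i\in I_j}\Gamma_i'(s_{k,i}).$$
Both are explicit by (13), because $t_i(e^{s_{k,i}})=b_i+e^{z_i}$. They satisfy (8), because each $\Gamma_i$ is increasing and $\log\Gamma_i'$ is $2$-Lipschitz.

For the new target $s_{k+1}$, each residual is at most $\eta_k+E_k+E_{k+1}\le2E_k$ in modulus. Five refinements improve this bound successively to
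$$E_k,\quad E_{k+1},\quad E_{k+2},\quad E_{k+2}/2,\quad E_{k+2}/4=\eta_{k+1}.$$
Each outer step therefore costs $O(|I_j|)$. After $O(N)$ steps we have $E_k\le\tau$.

*Accuracy.* Return $v_j=e^{-s_k}$, $w_i=v_j(b_i+e^{z_i})$ and $u=\varphi(v,w)+1$. To join $\hat x$ to this point, use parameters $s$ and $s^{(i)}$ in each block. Move them linearly, in unit time, from $\log\hat\mu_j$ to $s_k$ and $s_{k,i}$ respectively. Along the way, set
$$v_j=e^{-s},\qquad w_i=v_j\,t_i(e^{s^{(i)}}),\qquad u=\varphi(v,w)+1.$$
Then $|\dot s|\le\tau$, $|\dot s^{(i)}|\le2\tau$ and $|s^{(i)}-s|\le\tau$. Since $u-\varphi$ is constant, (10) and (13) show that the squared speed is the sum over blocks of
$$\dot s^2+\sum_{i\in I_j}\left[e^{s^{(i)}-s}\,\frac{\sigma_i\,(\dot s^{(i)})^2}{(1+\sigma_i)^2}+\Bigl(\frac{\dot s^{(i)}}{1+\sigma_i}-\dot s\Bigr)^2\right]\le\tau^2+|I_j|\,(2\tau^2+9\tau^2).$$
The total is at most $12d\tau^2$, so the output is an $\varepsilon$-solution.

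*Initialization.* We need residuals of modulus at most $\eta_0$ for the target $s_0$, and $\eta_0=\frac5{32}E_0>\frac1{10}$. The choice $z_i=0$ has residual at most $\Lambda$ in modulus. Hence $O(\log(2+\Lambda))$ refinements per index suffice, which proves the general bound.

For power type, it remains to construct in $O(1)$ operations a point $t>b$ with $|\log(m(t)/\mu)|\le6$, where $\mu=e^{s_0}$. Dividing $h$, $r$ and $\mu$ by $C$, we may assume $h''(t)=t^{a-1}$.

If $b=0$, then $\bar h'(0+)$ is finite and nonnegative, which forces $a>0$. Thus $m(t)=\bar h'(0+)\,t+t^{1+a}/a$. The choice
$$t=\min\{\mu/\bar h'(0+),\ (a\mu)^{1/(1+a)}\},$$
with $\mu/0=\infty$, gives $\mu\le m(t)\le2\mu$.

If $b>0$, write $t=be^\xi$ with $\xi>0$, and put
$$\lambda=1+\max\{a,0\}\in[1,2],\qquad\beta=\log(\mu/b^{1+a}),\qquad D(\xi)=\int_0^\xi e^{-|a|\theta}\,d\theta.$$
The function $D$ is elementary. Since $\bar h'(t)=b^a\int_0^\xi e^{a\theta}d\theta$, the residual equals
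$$\lambda\xi+\log D(\xi)-\beta.$$

- If $\beta\le1$, take $\xi=e^\beta<3$. Since $\xi e^{-2\xi}\le D(\xi)\le\xi$, the residual lies in $[-\xi,2\xi]$.
- If $\beta>1$, take $\xi=(\beta-\log D(\beta))/\lambda$. Since $1/3\le D(\beta)\le\beta$, we have $\xi/\beta\in[1/4,3]$. The residual is $\log(D(\xi)/D(\beta))$. Its modulus is at most $\log4$, because $D$ is concave and increasing with $D(0)=0$.

In every case $O(1)$ refinements per index complete the initialization. ∎

### 5.3 Hypograph Power Cone

*Proof of Lemma 3.5.* We have $\Gamma'=\sum_i\alpha_i\mu/(\alpha_i+\mu)$. The logarithmic derivative in $s$ of each term lies in $(0,1)$, so $G$ is $1$-regular. From $\alpha_i\le1$ and Jensen's inequality,
$$\log(1+\mu)\le G(\mu)\le\log(1+d\mu).$$
This gives the bracket. ∎

*Proof of Proposition 3.6.* On the curve, $\zeta:=\psi(w)-u=1/|p|$ is constant, and
$$\psi(w)/\zeta=e^{G(\mu)-\delta}/\mu.$$
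Equation (3) reads $p+1/\zeta=0$ and $r_iw_i=1+\alpha_i\psi(w)/\zeta$. Both hold at $\mu=\hat\mu$.

Let $b_i=-d\log w_i/ds=\alpha_i/(\alpha_i+\mu)\in(0,1)$. Then
$$\operatorname{Var}_\alpha(b)\le\sum_i\alpha_i(1-b_i)^2=\sum_i\frac{\alpha_i\mu^2}{(\alpha_i+\mu)^2}\le\frac{d\mu}4.$$
By (1),
$$\|dx/ds\|_x^2=\frac{\psi(w)}\zeta\operatorname{Var}_\alpha(b)+\sum_ib_i^2\le\frac d4\,e^{G(\mu)-\delta}+d.$$
Since $\Gamma'\le1$, this is at most $2d$ when $|s-\hat s|\le1$. So (9) holds.

Apply Lemma 5.1 with exact evaluations, starting from the upper end of the bracket with $E_0=\log(d+1)$. It takes $O(N)$ steps, each of cost $O(d)$. ∎

### 5.4 Radial Power Cone

*Proof of Lemma 3.7.* Since $\alpha_i(c_i-2)=1-\alpha_i$,
$$\Gamma'=\frac\mu{1+2\mu}+\sum_i\frac{(1-\alpha_i)\,\mu}{(1+2\mu)(1+c_i\mu)}.$$
Each nonzero term is positive and has logarithmic derivative in $s$ between $-1$ and $1$. So $G$ is $1$-regular. From $c_i\ge2$, $\sum_i\alpha_ic_i=d+1$ and Jensen's inequality,
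$$1+2\mu\le e^{2G(\mu)}\le\frac{(1+(d+1)\mu)^2}{1+2\mu}\le1+\frac{(d+1)^2\mu}2.$$
The last inequality reduces to $2(d+1)\le2+(d+1)^2/2$. The bracket follows. ∎

*Proof of Proposition 3.8.* Write $\theta=(1+2\mu)^{-1/2}$ and $\psi=\psi(w)$. On the curve,
$$\zeta:=\psi^2-\|u\|^2=2\mu\theta^2\psi^2>0.$$
The $w$-components of (3) are $r_iw_i=2\alpha_i\psi^2/\zeta+1-\alpha_i$, and they hold for every $\mu$. The $u$-component is $p+2u/\zeta=0$, which is equivalent to $\mu\theta\psi\|p\|=1$. Since $\mu\theta\psi\|p\|=e^{G(\mu)-\delta}$, we obtain $x(\hat\mu)=\hat x$.

The curve lies in the subspace $u=-\xi p/\|p\|$, on which
$$f=-\log(\psi-\xi)-\log(\psi+\xi)-\sum_i(1-\alpha_i)\log w_i.$$
Along the curve, $\xi=\theta\psi$. Let primes denote derivatives in $s$, and let $b_i=-(\log w_i)'=1/(1+c_i\mu)$. By (1) and the identity $2/(1-\theta^2)=1/(\mu\theta^2)$,
$$\|x'\|_x^2=\sum_\pm\bigl[(\log\psi)'+(\log(1\pm\theta))'\bigr]^2+\frac{\operatorname{Var}_\alpha(b)}{\mu\theta^2}+\sum_i(1-\alpha_i)b_i^2.\tag{14}$$

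Here $(\log\psi)'\in[-1,0]$. From $\theta'=-\theta(1-\theta^2)/2$ we get
$$(\log(1-\theta))'=\tfrac12\theta(1+\theta)\in[0,1],\qquad(\log(1+\theta))'=-\tfrac12\theta(1-\theta)\in[-\tfrac18,0].$$
So the first sum in (14) is less than $3$.

Next, $0\le\theta^2-b_i\le1$ and $\alpha_i(\theta^2-b_i)=(1-\alpha_i)\mu\theta^2b_i$. Hence
$$\operatorname{Var}_\alpha(b)\le\sum_i\alpha_i(\theta^2-b_i)\le(d-1)\mu\theta^2.$$
The last sum in (14) is at most $d-1$. Thus $\|x'\|_x^2\le2d+1$, and (9) holds.

Apply Lemma 5.1 from the upper end of the bracket with $E_0=2\log(d+1)$. Computing $\|p\|$ and the final $u$ costs $O(d_1)$. ∎

### 5.5 Infinity Norm Cone

*Proof of Lemma 3.9.* We have $\Gamma'=\mu+\sum_i\mu^2/\rho_i$. The logarithmic derivatives in $s$ of its terms are $1$ and $2-\mu^2/\rho_i^2\in[1,2]$. The bracket follows from $0\le\rho_i-|r_i|\le\mu$. ∎

*Proof of Proposition 3.10.* On the curve, $u^2-w_i^2=2/(\mu(\mu+\rho_i))>0$. Substitution gives
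$$r_i+g_{w_i}=0,\qquad p+g_u=p-\mu-\sum_i\rho_i=\delta-G(\mu).$$
So this is the curve of Proposition 3.2 with $a=(1,0)$. Consequently $x(\hat\mu)=\hat x$, and (9) holds.

To avoid $\exp$ and $\log$, bisect the bracket at geometric means until its endpoints have ratio at most $2$. This takes $O(\log\log(8d))$ steps. Then apply Newton's method in $\mu$, starting from the upper endpoint. Since $G$ is convex and increasing, the iterates stay at or above $\hat\mu$. Since $G'(\xi)/\xi$ is nonincreasing,
$$G(\mu)-\delta\ge G'(\mu)\,\frac{\mu^2-\hat\mu^2}{2\mu}.$$
The next iterate is therefore at most $(\mu^2+\hat\mu^2)/(2\mu)$. The relative error $\varrho=\mu/\hat\mu-1$ starts in $[0,1]$, and each step replaces it by at most $\varrho^2/2$. It falls below $\tau$ after $O(N)$ steps, a number that can be fixed in advance from $d$ and $\varepsilon$. ∎

### 5.6 Fidelity Cone

*Proof of Proposition 3.11.* The cone contains $(-1,0,0)$, and it contains $(0,V,W)$ for all $V,W\succeq0$. Hence $p<0$ and $Q,R\succ0$. The substitution
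$$V=T^{1/2}V'T^{1/2},\qquad W=T^{-1/2}W'T^{-1/2}$$
preserves the eigenvalues of $VW$, so it preserves the cone and the barrier. Since $TQT=R$, it transforms the dual point into $(p,M,M)$, where $M=T^{1/2}QT^{1/2}$.

Pairing $(p,M,M)$ with $(1,zz^\top,zz^\top)$ for unit vectors $z$ shows that $M+\frac p2I\succ0$. Let $D$ be the inverse of this matrix.

The function $\Psi(V,W)$ is the nuclear norm of $V^{1/2}W^{1/2}$. So it is at most $(\operatorname{tr}V+\operatorname{tr}W)/2$, with equality when $V=W$. Therefore $\nabla\Psi(D,D)=(I/2,I/2)$. It follows that $(\operatorname{tr}D+1/p,\,D,\,D)$ solves (3) at $(p,M,M)$. Undoing the substitution gives the result. ∎

## 6 Proofs of Lower Bounds

### 6.1 The Earlier Newton Iterations

*Proof of Proposition 4.1.* For part 1, the scaling $z=|p|\mu$ turns the iteration into Newton's method for the equation $G(\mu)=\delta$ of Lemma 3.5. Here $\mu_0=0$ and $\delta=\log(1+1/\varepsilon)$. By concavity, the iterates stay in $[0,\hat\mu]$. Since $G\ge0$ and $G'(\mu)\ge1/(1+\mu)$,
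$$1+\mu_{k+1}\le(1+\delta)(1+\mu_k).$$
Hence $\mu_k\le(1+\delta)^k$.

The computed point has $\langle r,w\rangle=d+1/\mu_k$, and Lemma 3.5 gives $1/\hat\mu\le d\varepsilon$. If this point is an $\varepsilon$-solution, then (4) implies
$$d+1/\mu_k\le(1+\varepsilon)(d+d\varepsilon).$$
So $\mu_k\ge1/(3d\varepsilon)$, and the bound follows.

For part 2, we have $u_0=1$. The function is $P(u)=1-u+d\,S(u)$, where $S(u)=\sqrt{1+u^2}-u$. It is convex and decreasing with $P(1)>0$, so the iterates increase to $\hat u$. For $u\ge1$,
$$P(u)\le d\,S(u),\qquad-P'(u)\ge d\,S(u)/\sqrt{1+u^2}.$$
Each step thus has length at most $\sqrt{1+u^2}\le2u$, and $u_k\le3^k$.

On the other hand, $\hat u\ge d\,S(\hat u)\ge d/(3\hat u)$. By (4), an $\varepsilon$-solution requires $u_k\ge\hat u/2\ge\sqrt{d/12}$. ∎

### 6.2 Algebraic Computations

We use Liouville's inequality, following the approach to lower bounds for iterations found in Paterson [13]. The absolute logarithmic height $\operatorname{ht}$ of algebraic numbers has these properties [1, Section 1.5]:

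- $\operatorname{ht}(a\pm b)\le\operatorname{ht}a+\operatorname{ht}b+\log2$;
- $\operatorname{ht}(ab^{\pm1})\le\operatorname{ht}a+\operatorname{ht}b$, and $\operatorname{ht}\sqrt a=\frac12\operatorname{ht}a$;
- if $a\ne0$ has degree at most $D$, then $|a|\ge\exp(-D\operatorname{ht}a)$.

*Proof of Proposition 4.2.* Let $A=\sqrt{\hat\mu^2+4}$, $B=\sqrt{\hat\mu^2+1}$ and $X=5-2\hat\mu$. The equation $G(\hat\mu)=\delta$ says $A+B=X$, so $A-B=3/X$. Therefore
$$X^2+9/X^2=2A^2+2B^2=(5-X)^2+10.$$
It follows that $1/X$ is a root of $9Z^3-35Z+10$. This polynomial is irreducible by Eisenstein's criterion at $5$. Hence $\hat u=1/\hat\mu$ has degree $3$ over $\mathbb Q$.

After $k$ operations, all computed numbers lie in a field whose degree is a power of two and is at most $2^k$. The output $u$ therefore differs from $\hat u$. The initial numbers have height at most $\log5$, so by induction
$$\operatorname{ht}u\le2^k\log10-\log2.$$
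Thus $u-\hat u$ is nonzero, has degree at most $3\cdot2^k$, and has height at most $C2^k$ for an absolute constant $C$. By (4),
$$\varepsilon\hat u\ge|u-\hat u|\ge\exp(-3C\,4^k).$$
Solving for $k$ proves the claim. ∎
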